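# SPARSE RECOVERY FROM DESIGNED MEASUREMENTS TAKES Θ(s log²D / log T) SYNAPTIC OPERATIONS AT MODERATE LATENCY T

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spiking networks are proposed for sparse recovery because they consume energy only when spikes reach synapses. The relevant cost is therefore the number of synaptic operations: spikes weighted by fan-out. We determine this cost, up to constant factors, for recovering all $s$-sparse vectors in dimension $D$ from noiseless measurements when the sensing matrix can be designed. We assume $s\le D^{1-\gamma}$ for a fixed $\gamma>0$, at most $D^{1-\gamma/2}$ input neurons, one output neuron per coordinate, and a latency $T$ between $\log^5D$ and $2^{(\log D)^{1/3}}$. The optimal cost is then $\Theta(s\log^2D/\log T)$, for every $\ell_1$ accuracy on the unit $\ell_1$ ball from $1/4$ down to an inverse polynomial in $D$. The lower bound holds for every event-driven neuron model and every network size. The upper bound uses polynomially many non-leaky integrate-and-fire neurons and tolerates inverse-polynomial noise. A variant tolerates noise proportional to the target error $\epsilon$, with $O(s\log D\log\log D)$ measurements and an extra factor $\log(1/\epsilon)$ in cost. The results are asymptotic, and the constants in the constructions are very large.

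## 1 INTRODUCTION

Compressed sensing describes an $s$-sparse vector in dimension $D$ by far fewer than $D$ measurements. Unfolded solvers such as Learned ISTA (LISTA) nevertheless process all $D$ coordinates in each layer (Gregor & LeCun, 2010). Spiking neural networks could avoid this work, since a neuron that receives nothing need not be updated.

Spiking LISTA (S-LISTA) makes the resulting cost explicit (Anonymous, 2027). It charges each spike one addition for every synapse that the spike reaches, and calls the total $N_{\mathrm{AC}}$. Its operation bound is the dense count multiplied by the number of timesteps, which does not certify a saving. Reducing the number of spikes is not enough either: with dense lateral weights, a single spike costs about $D$ operations.

This leaves a basic question: how small can $N_{\mathrm{AC}}$ be? S-LISTA learns its sampling matrix together with its decoder in the image experiments. We likewise optimize over both, and we allow any wiring and any hidden neurons.

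We make three contributions. First, we prove that an event-driven network with latency $T$, one output neuron per coordinate and at most $n$ input neurons, where $s\le n\le e^{-16}D$, needs
$$\Omega\!\left(\frac{s\log^2(D/n)}{\log(T\log(D/n))}\right)$$
operations, even for binary signals and constant relative error. Second, for $\log^5D\le T\le2^{(\log D)^{1/3}}$, we construct a sensing matrix and an integrate-and-fire network that reach any inverse-polynomial accuracy on all bounded sparse signals with $O(s\log^2D/\log T)$ operations. The two bounds match when $s$ and $n$ are polynomially smaller than $D$. Third, we give a variant with constant noise amplification, whose cost is optimal in the same regime at every fixed accuracy.

## 2 RELATED WORK

**Spiking sparse recovery.** Firing rates of recurrent spiking networks can converge to solutions of $\ell_1$ problems (Hu et al., 2012; Tang et al., 2017), with polynomial rates under additional assumptions (Chou et al., 2019). For unfolded spiking networks, Anonymous (2027) bounds the finite-time error, and Fang et al. (2026) bound the recovery error and the firing rate. These architectures drive all $D$ coefficient neurons. To our knowledge, no earlier work determines the optimal number of synaptic operations.

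**Energy lower bounds.** The energy complexity of threshold circuits counts active gates and does not charge for fan-out (Uchizawa et al., 2006). The closest lower bound is that of Li et al. (2014), who study compressed-sensing decoders in the information-friction model of Grover (2015). They place the circuit in the plane and charge bits times Euclidean distance. As here, an output that receives nothing reports zero. Our model has no geometry, and all synapses cost the same. We obtain a substitute for distance from how rarely a neuron receives events.

**Sublinear-time compressed sensing.** Our constructions use several known ideas. Expander matrices, median estimates and their $\ell_1$ analysis come from Berinde et al. (2008) and Indyk & Ružić (2008). Reducing the sparsity geometrically appears in Gilbert et al. (2006). Recursive hashing is used by Porat & Strauss (2012), and Gilbert et al. (2017) spread an encoded index over hash repetitions. Our amplitude search combines searching with errors (Rivest et al., 1980) with a zooming quantizer (Brockett & Liberzon, 2000). The information carried by spike times was studied by MacKay & McCulloch (1952). The recovery algorithms just cited assume unit-cost memory access, which a fixed network of synapses does not provide.

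## 3 METHOD

**Notation.** We write $[D]=\{1,\dots,D\}$, $\log=\log_2$ and $L=\log D$. The quantity $\sigma_s(\mathbf x)$ is the $\ell_1$ norm of $\mathbf x$ after its $s$ largest-magnitude entries are removed.

### 3.1 MOTIVATION

We observe $\mathbf y=\mathbf G\mathbf x+\mathbf e$, where $\mathbf G\in\mathbb R^{m\times D}$ and $(\mathbf x,\mathbf e)$ belongs to
$$\mathbb X(B,s,\delta):=\{(\mathbf x,\mathbf e):\ \|\mathbf x\|_1\le B,\ \ \sigma_s(\mathbf x)+\|\mathbf e\|_1\le\delta\}.$$

To see what cost to expect, suppose that an input neuron already knows one nonzero coordinate and must notify the corresponding output neuron. It can send the $\log D$ address bits down a binary tree of depth $\log D$. The time of a spike carries about $\log T$ bits, so this takes about $\log^2D/\log T$ operations.

Two questions remain. A different wiring might let the $s$ coordinates share this cost. In the other direction, finding the coordinates from $\mathbf y$ might cost more than delivering them. We rule out both possibilities in the regime of Corollary 3.3.

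### 3.2 EVENT-DRIVEN NETWORKS

**General model.** An *event-driven network* is a finite directed multigraph of neurons and synapses, with self-loops allowed. Some neurons are inputs, and $D$ other neurons are outputs. The network runs at times $t=1,\dots,T$. A spike of neuron $u$ at time $t$ causes one *event* $(e,t)$ on every synapse $e$ leaving $u$. We assume only the following.

- Whether a neuron spikes at time $t$ is a function of $t$ and of the earlier events on its incoming synapses. For an input neuron, it may also depend on all of $\mathbf y$.
- A non-input neuron that has received no event does not spike.
- The estimate $\hat x_i$ is a function of the events received by output neuron $i$, and is zero if there are none.

The cost $N_{\mathrm{AC}}$ is the total number of events.

**Integrate-and-fire networks.** In an *IF network*, each synapse has a fixed real weight and a fixed positive integer delay. If $I(t)$ is the total weight arriving at a neuron at time $t$, then
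$$u_{\rm pre}(t)=u(t-1)+I(t),\qquad o(t)=\mathbf 1\{u_{\rm pre}(t)>1\},\qquad u(t)=u_{\rm pre}(t)-o(t).\tag{1}$$
This is the non-leaky, unit-threshold neuron of S-LISTA. There are $2m+1$ input neurons. Of these, $2m$ have initial potentials $\pm y_a/M$ for a fixed scale $M$, and a start neuron has initial potential $2$. All other potentials start at zero. The estimate $\hat x_i$ is $M$ times the final potential of output $i$.

### 3.3 THEORETICAL ANALYSIS

The proofs are in Appendix A.

**Theorem 3.1** (Operation lower bound). *Let $1\le s\le n$ and $\Lambda:=\ln(D/n)\ge16$. Let $\mathbf x$ be the indicator of a uniformly random $s$-subset of $[D]$, and let $\mathbf y$ be any function of $\mathbf x$. If an event-driven network with at most $n$ input neurons and latency $T$ satisfies $\mathbb E\|\hat{\mathbf x}-\mathbf x\|_1\le s/4$, then*
$$\mathbb E\,N_{\mathrm{AC}}\ \ge\ \frac{s\Lambda^2}{128\,(3+\ln(T\Lambda))}.\tag{2}$$

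The proof cuts the network at a level $\tau$, separating the neurons that expect fewer than $\tau$ events from the others. Information about the support must cross every such cut. A rare spike can be informative merely through the identity of its neuron. However, two groups of events can meet at a rarely used neuron only if they largely carry the same identity information. The rest must be carried by additional spikes, and integrating over $\ln\tau$ gives the second factor $\Lambda$.

**Theorem 3.2** (Integrate-and-fire recovery). *For every $\kappa\ge1$ there is a constant $C$ with the following property. Let $D\ge C$, $s\in[D]$, $B>0$, $D^{-\kappa}\le\epsilon\le1/4$, and*
$$\log^5D\le T\le2^{(\log D)^{1/3}}.\tag{3}$$
*In each case below, there are $\mathbf G\in\{0,\pm1\}^{m\times D}$ and an IF network with at most $D^C$ neurons and latency at most $T$ such that $\|\hat{\mathbf x}-\mathbf x\|_1\le\epsilon B$, and the stated cost bound holds, for every $(\mathbf x,\mathbf e)\in\mathbb X(B,s,\delta)$.*

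*(a) High accuracy:*
$$\delta=\frac{\epsilon B}{(2s)^{14}},\qquad m\le Cs\,T^{1/10}\log D,\qquad N_{\mathrm{AC}}\le C\,\frac{s\log^2D}{\log T}.$$

*(b) Constant noise amplification:*
$$\delta=2^{-18}\epsilon B,\qquad m\le Cs\log D\log\log D,\qquad N_{\mathrm{AC}}\le C\,\frac{s\log^2D}{\log T}\,\log\frac1\epsilon.$$

The decoder hashes each coordinate into about $\log D$ buckets. Reading a full address from every bucket would be too expensive. Instead, it reads short names and repeatedly extends them, merging duplicate searches on the way. Each search produces only $O(s)$ full addresses.

**Corollary 3.3** (Optimal cost). *Fix $\gamma\in(0,1)$ and $\kappa\ge1$. Let $D$ be sufficiently large, $s\le D^{1-\gamma}$ and $D^{-\kappa}\le\epsilon\le1/4$, and assume (3). Consider all real matrices $\mathbf G$ and event-driven networks, with latency at most $T$ and at most $D^{1-\gamma/2}$ input neurons, that recover every $s$-sparse $\mathbf x$ with $\|\mathbf x\|_1\le1$ from $\mathbf G\mathbf x$ to $\ell_1$ error $\epsilon$. The least worst-case cost among them is*
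$$\Theta_{\gamma,\kappa}\!\left(\frac{s\log^2D}{\log T}\right).$$

The lower bound is Theorem 3.1, rescaled by $1/s$, with $n=D^{1-\gamma/2}$. The upper bound is Theorem 3.2(a), for which $2m+1\le sD^{o(1)}$.

**Energy interpretation.** At $T=\lceil\log^5D\rceil$, the optimum in Corollary 3.3 is $\Theta(s\log^2D/\log\log D)$. The cost per nonzero coefficient is polylogarithmic in $D$, compared with about $D$ per spike for dense lateral weights. It still exceeds the $\Theta(\log D)$ bits that describe the coefficient by an unbounded factor. Our count includes all control and routing spikes. In (1), a potential changes only after an event or a spike, so our networks also need only $O(N_{\mathrm{AC}})$ neuron updates and comparisons once $\mathbf y$ is loaded.

## 4 SCOPE OF THE RESULTS

The upper bounds use designed matrices obtained by the probabilistic method, and exact real weights. They do not apply to a prescribed Gaussian or Fourier matrix. Their constants are far too large for the dimensions used in current experiments.

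The lower bound concerns fixed wiring and one output neuron per coordinate, as in S-LISTA. It does not cover a decoder that outputs a list of binary addresses. Some limit on the number of input neurons is necessary, since $D$ inputs that see the whole signal could notify the outputs with $s$ events.

The cost model excludes acquisition, static power and wire length. We do not prove tightness outside (3), and we do not know whether the factor $\log(1/\epsilon)$ in part (b) is needed.

## 5 CONCLUSION

In the regime of Corollary 3.3, sparse recovery costs $\Theta(s\log^2D/\log T)$ synaptic operations. Plain integrate-and-fire neurons attain this cost from compressed measurements. Richer event-driven neurons improve it by at most a constant factor, even if their inputs are given the answer. The cost for a prescribed sensing matrix remains open.

## REFERENCES

Anonymous. Spiking learned ISTA for inverse problems with finite-time convergence analysis. Submission to *ICLR*, 2027.

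R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. arXiv:0804.4666, 2008.

R. W. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Transactions on Automatic Control*, 45(7), 2000.

C.-N. Chou, K.-M. Chung, and C.-J. Lu. On the algorithmic power of spiking neural networks. In *ITCS*, 2019.

Z. Fang, Y. Liu, and G. Y. Li. Event-driven signal reconstruction through neuromorphic compressive sensing. arXiv:2609.28063, 2026.

A. C. Gilbert, M. J. Strauss, J. A. Tropp, and R. Vershynin. Algorithmic linear dimension reduction in the $\ell_1$ norm for sparse vectors. arXiv:cs/0608079, 2006.

A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss. For-all sparse recovery in near-optimal time. *ACM Transactions on Algorithms*, 13(3), 2017.

K. Gregor and Y. LeCun. Learning fast approximations of sparse coding. In *ICML*, 2010.

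P. Grover. Information friction and its implications on minimum energy required for communication. *IEEE Transactions on Information Theory*, 61(2), 2015.

T. Hu, A. Genkin, and D. B. Chklovskii. A network of spiking neurons for computing sparse representations in an energy-efficient way. *Neural Computation*, 24(11), 2012.

P. Indyk and M. Ružić. Near-optimal sparse recovery in the $L_1$ norm. In *FOCS*, 2008.

T. Li, M. Bakshi, and P. Grover. Energy-efficient decoders for compressive sensing: Fundamental limits and implementations. arXiv:1411.4253, 2014.

D. M. MacKay and W. S. McCulloch. The limiting information capacity of a neuronal link. *Bulletin of Mathematical Biophysics*, 14, 1952.

E. Porat and M. J. Strauss. Sublinear time, measurement-optimal, sparse recovery for all. In *SODA*, 2012.

R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer. Coping with errors in binary search procedures. *Journal of Computer and System Sciences*, 20(3), 1980.

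P. T. P. Tang, T.-H. Lin, and M. Davies. Sparse coding by spiking neural networks: Convergence theory and computational results. arXiv:1705.05475, 2017.

K. Uchizawa, R. Douglas, and W. Maass. On the computational power of threshold circuits with sparse activity. *Neural Computation*, 18(12), 2006.

## A PROOFS FOR THE THEORETICAL ANALYSIS

### A.1 PROOF OF THE OPERATION LOWER BOUND

Let $S$ be the random support and $N=\mathbb EN_{\mathrm{AC}}$. We may assume $N\le s\Lambda^2$, since otherwise (2) holds. Put
$$\rho=s/D,\qquad \tau_1=s/n\le1,\qquad \tau_0=\tau_1e^{-\Lambda/2}=\rho e^{\Lambda/2}.$$
Let $f_u$ be the expected number of spikes of neuron $u$. Let $p_u$ be the expected number of events that $u$ receives, except that $p_u:=\tau_1$ for input neurons. Then
$$\sum_up_u\le N+s.\tag{4}$$

Fix $\tau\in[\tau_0,\tau_1]$. Call $u$ *quiet* if $p_u<\tau$, and a *boundary neuron* if $f_u<\tau\le p_u$. Input neurons are not quiet. If a synapse leads from a non-quiet $u$ to a quiet $v$, then $f_u\le p_v<\tau$, so $u$ is a boundary neuron. A *seed* is a pair $(u,t)$ such that the boundary neuron $u$ spikes at time $t$.

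We build a random labelled graph in steps. Initially it consists of the seeds, as isolated vertices. We then run through all pairs $(e,t)$, where $e=(u\to v)$ has a quiet head, in a fixed order with nondecreasing $t$. If the event $(e,t)$ occurs, we add an edge with that label, and add $v$ if it is absent. The edge runs to $v$ from $u$ if $u$ is quiet, and from the seed $(u,t)$ otherwise.

A *piece* is a connected component, ignoring directions, regarded as a labelled graph. The tail of a new edge is always already present, so every piece contains a seed. At a given step, let $q(P)$ be the probability that $P$ is a piece. Then $q(P)<\tau$. Define the potential
$$\sum_P\varphi(q(P)),\qquad\varphi(q):=q\ln(\tau/q),$$
and let $\Phi(\tau)$ be its final value. All its terms are nonnegative. Terms of probability zero are omitted throughout.

**Lemma 1** (Growth of the potential).
$$\Phi(\tau)\le\sum_{u:\,f_u<\tau\le p_u}f_u\Big(\ln\frac{\tau}{f_u}+1+\ln(T\Lambda)\Big)+\frac N\Lambda.$$

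*Proof.* By concavity, the $T$ possible seeds of $u$ contribute at most $f_u\ln(\tau T/f_u)$ to the initial potential.

Consider the step $(e,t)$ with $e=(u\to v)$. Say that a piece $Q$ *sends* if it contains the seed $(u,t)$, or if it contains the quiet neuron $u$ and its edges into $u$ make $u$ spike at time $t$. This is a property of the labelled graph $Q$ alone. All earlier events into quiet neurons are already edges. Hence $(e,t)$ occurs exactly when some piece sends, and that piece is unique.

A *merge* occurs when $Q$ sends and $v$ lies in another piece $P$. Let $r(P,Q)$ be the probability of this, and let $\mu=\sum r(P,Q)$. Let $q'(P)$ be the probability that $P$ is a piece and takes no part in a merge. Then
$$q(P)=q'(P)+\sum_Q\big(r(P,Q)+r(Q,P)\big).\tag{5}$$

An unmerged piece determines its successor, and so does a merging pair. Each new piece probability is therefore a sum of terms $q'(P)$ and $r(P,Q)$, and each term is used once. Since $\varphi(a+b)\le\varphi(a)+\varphi(b)$, equation (5) shows that the potential increases by at most
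$$\sum_Pq'(P)\ln\frac{q(P)}{q'(P)}+\sum_{P,Q}r(P,Q)\ln\frac{q(P)q(Q)}{\tau\,r(P,Q)}.\tag{6}$$

The first sum is at most $\sum_P(q(P)-q'(P))=2\mu$. In the second, use $\ln x\le\ln\Lambda-1+x/\Lambda$ together with
$$\sum_{P\ni v}q(P)\le p_v<\tau,\qquad\sum_{Q\text{ sends}}q(Q)=\Pr[(e,t)\text{ occurs}].$$
This bounds (6) by $\mu(1+\ln\Lambda)+\Pr[(e,t)\text{ occurs}]/\Lambda$.

No step creates an additional piece, so there are at most as many merges as seeds. Summing over all steps proves the lemma. □

**Lemma 2** (Potential needed for recovery). *For every $\tau\in[\tau_0,\tau_1]$, we have $\Phi(\tau)\ge3s\Lambda/64$.*

*Proof.* Say that $i$ is *declared* if $\hat x_i\ge1/2$. The expected numbers of missed and of falsely declared coordinates sum to at most $s/2$. By (4), the expected number of $i\in S$ whose output neuron is not quiet is at most
$$\rho(N+s)/\tau_0\le s(\Lambda^2+1)e^{-\Lambda/2}\le s/8.$$

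A final piece $P$ determines the set $O_P$ of declared coordinates whose quiet output neurons lie in $P$. Let $k_P=|O_P|$, and let $h_P$ be the expectation of $|O_P\cap S|$ given that $P$ is a final piece. Subtracting false from correct declarations gives
$$\sum_Pq(P)(2h_P-k_P)\ge s-s/2-s/8=3s/8.$$
Call $P$ *reliable* if $h_P>k_P/2$. Since $h_P\le k_P$,
$$\sum_{P\text{ reliable}}q(P)k_P\ge3s/8.\tag{7}$$

Fix a reliable $P$ and put $Y=|O_P\cap S|$. From $q(P)h_P\le\mathbb EY=\rho k_P$ we get $q(P)\le2\rho$. Also $\Pr[I\subseteq S]\le\rho^{|I|}$ for every fixed set $I$. Jensen's inequality therefore gives
$$q(P)\rho^{-h_P}\le\mathbb E(1+1/\rho)^Y=\sum_{I\subseteq O_P}\rho^{-|I|}\Pr[I\subseteq S]\le2^{k_P}.$$
Together these show that $q(P)\le(4\rho)^j$ for $j=\max\{1,k_P/2\}$. As $\tau\ge\tau^j$,
$$\ln\frac\tau{q(P)}\ge j\ln\frac{\tau}{4\rho}\ge\frac{k_P}2\Big(\frac\Lambda2-\ln4\Big)\ge\frac{k_P\Lambda}8.$$
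Now apply (7) and discard the other terms of $\Phi(\tau)$. □

*Proof of Theorem 3.1.* Integrate both lemmas against $d\tau/\tau$ over $[\tau_0,\tau_1]$, which has measure $\Lambda/2$. Consider a neuron with $x=\ln(p_u/f_u)>0$. Its contribution in Lemma 1 is at most
$$f_u\big(x^2/2+x(1+\ln(T\Lambda))\big)\le p_u\big(2+\ln(T\Lambda)\big),$$
because $x$ and $x^2/2$ are both at most $e^x$. By (4),
$$3s\Lambda^2/128\le(N+s)\big(3+\ln(T\Lambda)\big).$$
At least $s/2$ coordinates are declared in expectation, and each needs an event. Thus $N+s\le3N$, and (2) follows. □

### A.2 FROM QUERY PROGRAMS TO IF NETWORKS

We describe the decoders in an intermediate language. A *query program* has real *registers* and runs for $\Gamma$ rounds. Initially $m$ registers hold $\mathbf y$ and the others hold zero. At the end, $D$ of the others hold $\hat{\mathbf x}$.

Each round has a finite set of *states*, and one state of the first round is active. A *test* asks whether $\sigma r>\tau$, for a specified register $r$, sign $\sigma$ and constant $\tau$. Each state has a *query*, which is a possibly empty list of tests on distinct registers.

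An active state evaluates its query and performs a list of *actions* determined by the answers. An action either activates a state of a later round, or adds a constant to a register at the end of the current or a later round. A state activated several times runs once. We require that the states active in a round never apply two different tests to the same register.

**Lemma 3** (Spiking implementation). *Suppose that $\mathbf y$ ranges over a bounded set, the program has at most $N_{\max}$ states and $N_{\max}$ registers, queries have at most $\bar w$ tests, and each register occurs in at most $Z$ pairs (round, query). Then an IF network with $(2^{\bar w}N_{\max})^{O(1)}$ neurons executes the program with latency $O(\Gamma(\bar w2^{\bar w}+\log(2N_{\max})))$. An active state with $j$ tests and $f$ actions, whose query is shared by $N$ states of its round, accounts for*
$$O(1+f+\log N+j\log(2Z))\tag{8}$$
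*events.*

*Proof.* **Pulses.** Give every neuron except the start neuron a self-synapse of weight $1$ and delay $1$. This cancels the reset in (1). The neuron then fires exactly when its initial potential plus its cumulative external input exceeds $1$.

Two synapses with opposite weights let a spike impose a *pulse* of any height during any fixed later time interval. A pulse of length one is a *kick*. Simultaneous kicks of height $2$ implement OR. A kick and a pulse of height $2/3$ implement AND, and a negative pulse implements a veto.

A register $r$ is a pair of neurons holding $\pm r/M$, where $M$ exceeds all possible register magnitudes. Each action then costs $O(1)$ events.

**Switches.** A *switch* connects a source neuron to $N$ clients through two copies of a complete binary tree. In the first copy, OR neurons carry simultaneous client spikes toward the root. Each of them puts a pulse of height $2/3$ on its twin in the second copy. There each neuron receives kicks of height $2/3$ from its parent, and the root receives them from the source.

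Choose the pulses to cover a prescribed later time window, shifted by depth. A source spike in this window then reaches, after a fixed delay, exactly the leaves of the clients that spiked. This costs $O(\log(2N))$ events per such client. The switch can be reused after the pulses expire.

**One round.** Each state has an OR neuron, which spikes at the start of its round if the state is active. The round has four parts.

1. *Testing.* The active states trigger one OR neuron for each query. These trigger one OR neuron for each test, which kicks the neuron holding $\sigma r/M$ with height $1-\tau/M$. That neuron fires exactly when $\sigma r>\tau$. A switch with at most $Z$ clients returns its spike to the queries that asked.

2. *Encoding.* The query sends one spike through a chain of $j$ cells. Cell $i$ has two gates. A long pulse from answer $i$ enables one gate and vetoes the other, and the gate it enables adds a delay $2^{i-1}$. The spike leaves the chain at a fixed time plus $\omega$, where the binary digits of $\omega$ are the answers. This costs $O(1+j)$ events.

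3. *Delivery.* A switch with $N$ clients passes this single spike to the active states that share the query.

4. *Decoding.* Each state has neurons $\alpha_I,\beta_I$ for every dyadic interval $I\subseteq\{0,\dots,2^j-1\}$. Put $\Delta=2^j+2$. For $I$ of depth $h$, we arrange that they fire exactly when the state is active and $\omega\in I$, at times $t_h$ and $t_h+\omega$, where $t_h=t_0+h\Delta$. At depth zero, use delayed copies of the state's spike and the delivered spike. For each half $I'$ of $I$, an AND neuron receives a kick from $\beta_I$ with delay one, and a pulse from $\alpha_I$ during $t_h+1+I'$. It fires exactly when $\omega\in I'$. It triggers $\beta_{I'}$ with delay $\Delta-1$. It also enables $\alpha_{I'}$ for the next $\Delta$ steps, during which $\alpha_I$ kicks $\alpha_{I'}$ at time $t_{h+1}$. Only one path of the tree fires, at a cost of $O(1+j)$ events.

Finally, $\alpha_{\{\omega\}}$ fires at a fixed time and performs the actions through synapses with suitable delays. Adding the costs, durations and sizes of the four parts proves the lemma. □

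**Parameters.** From now on $D$ is large and (3) holds. Set
$$\eta=2^{-16},\qquad c=4/\eta,\qquad b=8c+4.$$
Let $w$ be the largest power of two not exceeding $\alpha\log T$, where the small constant $\alpha=\alpha(\kappa)$ is fixed in A.6. Thus $\log L=O(w)$ and $w\le L^{1/3}$.

Our programs have $2^{O(L)}$ states and satisfy $\log(2Z)=O(w)$, as checked in A.6. By (8), a state with $O(w)$ tests therefore costs $O(L)$ plus its number of actions. The measurement registers hold the residual $\mathbf r=\mathbf y-\mathbf G\hat{\mathbf x}$. Updating $\hat x_i$ takes one action, plus one for each nonzero entry in column $i$.

### A.3 SENSING MATRIX AND CANDIDATE SEARCH

Consider $d$ maps defined on $[D]$. A *bucket* is a pair (map, value), and it contains the coordinates sent to that value. Given an ordered set $U$, a pair $(i,\beta)$ with $i\in U\cap\beta$ is *late* if $\beta$ contains an earlier element of $U$. The number of late pairs does not depend on the order. The maps *expand to $k$* if every $U$ with $|U|\le k$ has at most $\eta d|U|$ late pairs.

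**Lemma 4** (Few bad coordinates). *Suppose that $d$ maps expand to $k$. Let $H\subseteq U$ with $|U|\le k$, and let $\mathcal B$ be a set of buckets. Call $i\in U$ bad if more than $d/64$ of its buckets belong to $\mathcal B$ or meet $H\setminus\{i\}$. Then at most $128(|\mathcal B|/d+2\eta|H|)$ coordinates are bad.*

*Proof.* Let $V$ be the bad set. At most $2\eta d|V\cup H|$ pairs $(i,\beta)$ of $V\cup H$ lie in buckets containing two or more elements of $V\cup H$. Each remaining offending pair occupies its own bucket of $\mathcal B$. Hence
$$|V|d/64\le|\mathcal B|+2\eta d(|V|+|H|),$$
and the claim follows from $2\eta\le1/128$. □

Every row of our matrices belongs to a bucket and has that bucket as its support. Each bucket has a *reference row*, whose nonzero entries equal $1$. A coordinate $i$ *dominates* a bucket if the numbers $G_{ai}r_a$, over the rows $a$ of that bucket, are all positive or all negative.

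**Lemma 5** (Candidate search). *For every positive integer $k\le D/\eta$, there are $\ell\in[L,2L]$ maps that expand to $k$, and an associated $\{0,\pm1\}$ matrix with $O(kL\log L)$ rows and $O(L\log L)$ nonzero entries per column, with the following property. For arbitrary register contents, a program with $O(L)$ rounds and cost $O(kL^2/w)$ produces at most $8c2^ck$ candidates, each represented by an active state. These include every coordinate that dominates at least $3\ell/4$ of its buckets.*

*Proof.* **Names.** Let $R$ be minimal with $\ell:=c2^R\ge L$. Take $c$ complete binary trees of height $R$, so that there are $\ell$ leaves. A vertex of height $h$ has $t=2^h$ leaves below it and has $n_h=k2^{ct}$ *names*. Since $n_R\ge D$, we can let each coordinate be its own name at every root.

Identify $[n_{h+1}]$ with $[n_h]\times[2^{ct}]$. For each non-root vertex $v$ of height $h$, choose independent uniform permutations $\pi_{v,g}$ of $[n_h]$, indexed by $g\in[2^{ct}]$. The name $(u,g)$ at the parent induces the name $\pi_{v,g}(u)$ at $v$. All fibers of this map have the same size. The names at the leaves define our $\ell$ maps.

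**Expansion.** Fix an ordered set of $j\le k$ coordinates. Reveal their names one coordinate at a time, from the roots down. Call $(i,v)$ a *fresh collision* if $i$ shares its name at $v$ with an earlier coordinate, but shares its name at the parent with none. If $(i,\beta)$ is late, then $i$ has a fresh collision at or above the leaf of $\beta$.

If the parent name is new, the relevant permutation is evaluated at a new point. Its $j'$ previously used values are among the earlier names at $v$. Thus a fresh collision has conditional probability at most $(j-j')/(n_h-j')\le2^{-ct}$.

More than $\eta\ell j$ late pairs require a set of fresh collisions whose values $t$ sum to more than $\eta\ell j$. There are at most $2^{2\ell j}$ sets of pairs $(i,v)$ and at most $2^{\ell j}$ sets of coordinates. The failure probability is therefore at most $\sum_{j\ge1}2^{3\ell j-c\eta\ell j}<1$. Fix permutations for which the maps expand to $k$.

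**Rows.** For each $t=2^h$, choose $2^{ct}$ words $E_t(g)$ of length $t$ over the alphabet $\{\pm1\}^b$, with pairwise Hamming distances greater than $t/2$. Greedy selection succeeds because a ball of radius $t/2$ has at most $2^{t+bt/2}$ words. Give each name $u$ at each non-root vertex $v$ a *mask* $M_v(u)$, which is a word of the same shape, chosen below.

Besides its reference row, each bucket has $b$ rows for each height $h<R$. Let $v$ be the ancestor at height $h$ of the bucket's leaf. Suppose that a coordinate in the bucket has name $u$ at $v$ and second component $g$ at the parent of $v$. Its $b$ entries are the symbol, at that leaf, of the entrywise product $E_t(g)\odot M_v(u)$. There are $\ell n_0(1+bR)$ rows in total, and $\ell(1+bR)$ nonzero entries per column.

**Search.** Initially all names at all leaves are *live*. We process the heights in increasing order. A live name $u$ at a non-root vertex $v$ determines $t$ buckets. From each bucket it reads the signs of the $b$ residuals for height $h$, multiplied by the sign of the reference residual. Zero counts as negative.

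The name is *accepted* if the resulting word, multiplied by $M_v(u)$, lies within distance $t/4$ of some $E_t(g)$. This $g$ is unique, and the parent name $(\pi_{v,g}^{-1}(u),g)$ becomes live. The candidates are the live root names in $[D]$.

Suppose that $i$ dominates at least $3\ell/4$ buckets. In some tree it dominates at least three quarters of its buckets. Descending each time to the better child gives a path to a leaf on which every vertex has this property. A dominated bucket returns the symbol of $i$. By induction up this path, the name of $i$ is live at the root.

**Masks.** Fix $v$, and fix one of the $2^{btn_0}$ assignments of symbols to the buckets below it. With independent uniform masks, its names pass the acceptance test independently, each with probability at most $p=2^{ct+t-3bt/4}$. The probability that $4n_0$ names pass is at most
$$\binom{n_h}{4n_0}p^{4n_0}\le(2^{ct}p)^{4n_0}=2^{-2btn_0}.$$
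By a union bound, some masks allow at most $4n_0$ accepted names for every assignment. Fix such masks. Every vertex then has at most $8n_0$ live names, which gives the bound on the candidates.

**Cost.** Starting the search takes $\ell n_0$ actions. A live name at height $h$ reads its leaves in subtrees of $t'=\min\{t,w\}$ leaves, one subtree per round. Its state records the name and the answers so far at this height. At most $8n_0\ell/t'$ states are active at height $h$.

States that share a query share a bucket. Since the fibers have equal size, there are at most $(n_h/n_0)2^{(b+1)t}=2^{O(t)}$ of them. By (8), each active state costs $O(t+t'w)$. The total is
$$O\Big(k\ell\sum_{h<R}(t/t'+w)\Big)=O\big(kL(L/w+w\log L)\big)=O(kL^2/w).\qquad\square$$

### A.4 PROOF OF THE HIGH-ACCURACY BOUND

We must learn $O(L)$ bits of an amplitude while reading only $O(w)$ bits from each of about $L/w$ buckets. Some buckets give arbitrary answers.

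**Lemma 6** (Amplitude search). *Let $W\ge4$, $\nu>0$ and $|z|\le W^{q_0}\nu$, where $q_0$ is an integer with $4\le q_0\le d/8$. Start from $\zeta=0$ and $q=q_0$. In each of $d$ steps, receive a number $\Delta$ and record $\zeta+\Delta$. If $|\Delta|\le W^q\nu$, accept: replace $(\zeta,q)$ by $(\zeta+\Delta,\max\{q-1,4\})$. Otherwise increase $q$ by one.*

*Call a step truthful if, for some $v$ with $|v-z|\le\nu$,*
$$|\Delta-(v-\zeta)|\le\nu+|v-\zeta|/W^4.\tag{9}$$
*If at most $d/32$ steps are not truthful, then any median of the records is within $4\nu$ of $z$.*

*Proof.* Scale so that $\nu=1$. Put $g=\log_W|\zeta-z|$, allowing $-\infty$, and
$$\Psi=\max\{q,\ 2g-q+4\}.$$
Initially $\Psi\le q_0+4$, and always $\Psi\ge4$. There are three cases.

- In a truthful acceptance, $|v-\zeta|\le2W^q$. The record has error at most $2+2W^{q-4}\le W^{q-3}$, so the new value of $\Psi$ is $\max\{q-1,4\}$. If $q>4$, then $\Psi$ falls by at least one. If $q=4$, call the step a *hit*. A hit has error at most $4$ and does not increase $\Psi$.
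- In a truthful rejection, (9) gives $g\ge q-1$. Then $\Psi=2g-q+4\ge q+2$, and $\Psi$ falls by one.
- In any other step, a rejection raises $\Psi$ by at most one. An acceptance gives a new $g$ of at most $\max\{g,q\}+1/2$, so it raises $\Psi$ by at most six.

Consequently at most $q_0+7d/32<d/2$ steps are not hits. □

*Proof of Theorem 3.2(a).* **Matrix.** A *block of capacity $k$* consists of the matrix of Lemma 5 and an *amplitude matrix*. For the latter, put $k'=(8c2^c+1)k$ and $d=\lceil L/w\rceil$. Take $d$ maps $[D]\to[k'2^{cw}]$ that expand to $k'$, with one reference row per bucket. Such maps exist, because independent random maps fail with probability at most
$$\sum_{j\ge1}D^j\,2^{dj}\,2^{-cw\eta dj}<1.$$

We make passes $j=0,\dots,J-1$, where $J=\lfloor\log s\rfloor+1$. Pass $j$ uses a block of capacity
$$k_j=\big\lceil s\,2^{-\min\{j,\lceil\log L\rceil\}}\big\rceil.$$
Passes with equal capacities use the same block, and $\mathbf G$ stacks the distinct blocks. Then $\sum_jk_j=O(s)$. Each column has $O(L\log^2L)$ nonzero entries, and $m=O(sL(\log L+2^{cw}))$.

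**Invariant.** Put $s_j=s2^{-j}$ and $\delta_j=2^{14j}\delta$. Before pass $j$, we maintain a decomposition $\mathbf x-\hat{\mathbf x}=\mathbf z+\mathbf v$ into vectors with disjoint supports such that
$$\|\mathbf z\|_0\le s_j,\qquad\|\mathbf v\|_1+\|\mathbf e\|_1\le\delta_j,\qquad\|\mathbf x-\hat{\mathbf x}\|_\infty\le2^jB.\tag{10}$$
This holds initially, with $\hat{\mathbf x}=0$.

Set $\nu=2^{10}\delta_j/s_j$ and $W=2^{32(\kappa+15)w}$. Since $2^jB/\nu\le(2D)^{\kappa+15}$, the choice $q_0=\lfloor d/8\rfloor$ satisfies the hypotheses of Lemma 6 for every $z_i$.

**One pass.** Run the candidate search, and then serve the candidates in batches. At the start of a batch, each unserved candidate adds one to a fresh counter for each of its $d$ amplitude buckets. It tests these counters one at a time. It is served if at most $d/64$ of them exceed one.

By Lemma 4, with $H=U$ the unserved set and $\mathcal B=\emptyset$, at least half of the unserved candidates are served. Thus $O(L)$ batches suffice, and the numbers of participants sum to $O(k_j)$.

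A served candidate runs Lemma 6, using its $h$-th amplitude bucket in step $h$. It subtracts its current $\zeta$ from that bucket's register and activates the bucket's rounding routine. The routine finds, by binary search, the point nearest to the register value in
$$\{0\}\cup\{\pm\nu(1+W^{-4})^a:\ 0\le a\le a_{\max}\},$$
where $a_{\max}$ is minimal such that the grid reaches $W^{3d}\nu$. The grid has $O(LW^4)$ points. The routine writes its answers into fresh registers. The candidate reads them in one query, takes the grid point as $\Delta$, and adds its old $\zeta$ back. Each bucket runs a single routine, however many candidates activate it, so no conflicting tests occur.

Let $a_i$ be the median of the records, clipped to $[-2^jB,2^jB]$. At the end of the pass, add $a_i$ to $\hat x_i$ if $|a_i|>4\nu$.

**Correctness.** Define the noise of a bucket as the $\ell_1$ norm of $\mathbf v$ on its coordinates plus that of $\mathbf e$ on its rows. Let $\mathcal B$ consist of the buckets with noise greater than $\nu$. For each of the two families of maps, $|\mathcal B|$ is at most $\delta_j/\nu$ times the number of maps.

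Apply Lemma 4 with $H=\operatorname{supp}\mathbf z$. Take $U=H$ for the search maps, and take $U$ to be $H$ together with the candidates for the amplitude maps. The number of coordinates that are bad for either family is at most
$$256(\delta_j/\nu+2\eta s_j)\le s_j/2.$$

Let $i$ be any other coordinate. If $|z_i|>\nu$, then $i$ dominates all but $\ell/64$ of its search buckets, so it is a candidate.

If $i$ is a candidate, all but $d/32$ of its amplitude buckets have noise at most $\nu$ and contain no other element of $H$ or of its batch. In such a bucket the routine rounds $v-\zeta$ for some $v$ with $|v-z_i|\le\nu$. This number lies within the range of the grid, because $|\zeta|\le dW^{q_0+d}\nu$. Hence (9) holds, and Lemma 6 gives $|a_i-z_i|\le4\nu$.

It follows that $i$ is not updated if $z_i=0$. If $z_i\ne0$, its error after the pass is at most $8\nu$. Let the new $\mathbf z$ be the restriction of the new error to the bad coordinates. Then $\|\mathbf v\|_1$ grows by at most $8\nu s_j=2^{13}\delta_j$, and clipping gives the last bound in (10). So (10) holds for $j+1$. After $J$ passes, $\mathbf z=0$ and
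$$\|\mathbf x-\hat{\mathbf x}\|_1\le2^{14J}\delta\le(2s)^{14}\delta=\epsilon B.$$

**Cost.** In each batch, a participating candidate passes through $O(d)$ states, at a total cost of $O(dL)$. It activates at most $d$ rounding routines. Each routine runs $O(w)$ states with a single test, at cost $O(w)$ each. The total is $O(d(L+w^2))=O(L^2/w)$. Its final update costs $O(L\log^2L)=O(L^2/w)$. Including the candidate search, pass $j$ costs $O(k_jL^2/w)$. Summing over $j$ gives $O(sL^2/\log T)$. The remaining bounds are checked in A.6. □

### A.5 PROOF OF THE BOUND WITH CONSTANT NOISE AMPLIFICATION

*Proof of Theorem 3.2(b).* Use the matrix of Lemma 5 with $k=s/\eta$. We run $K=\lceil\log(1/\epsilon)\rceil+17$ stages. Stage $j\in[K]$ has scale $\theta=2^{1-j}B/s$, so $\delta\le s\theta/2$ in every stage.

Let $\mathbf x^\theta$ be obtained by keeping a fixed set of $s$ largest-magnitude entries of $\mathbf x$ and rounding them to $\theta\mathbb Z$. At the start of each stage we maintain
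$$\mathbf z:=(\mathbf x^\theta-\hat{\mathbf x})/\theta\in\mathbb Z^D,\qquad\|\mathbf z\|_1\le k/2.\tag{11}$$
Initially $\hat{\mathbf x}=0$ and $\|\mathbf z\|_1\le3s/2$.

**One stage.** Run the candidate search. For a candidate $i$, let $a_i$ be the median closest to zero of its $\ell$ reference residuals, divided by $\theta$. Let $\hat z_i$ be the point of $\{0,\pm1,\pm2,\pm4,\dots,\pm2^{\lceil\log k\rceil}\}$ nearest to $a_i$, with ties broken toward zero. Set $\hat z_i=0$ for all other coordinates. At the end of the stage, add $\theta\hat{\mathbf z}$ to $\hat{\mathbf x}$.

**Interference.** For a bucket $\beta$, let $\theta\xi(\beta)$ be the $\ell_1$ norm of $\mathbf x-\mathbf x^\theta$ on its coordinates plus that of $\mathbf e$ on its rows. Then
$$\sum_\beta\xi(\beta)\le\ell(\delta/\theta+s/2)\le\eta k\ell.$$
For $i\in\beta$, every row $a$ of $\beta$ satisfies
$$|r_a/\theta-G_{ai}z_i|\le I(i,\beta):=\xi(\beta)+\sum_{i'\in\beta\setminus\{i\}}|z_{i'}|.$$
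Let $\nu_i$ be the least number that $I(i,\beta)$ exceeds in at most $\ell/64$ buckets of $i$. If $|z_i|>\nu_i$, then $i$ is a candidate. Every candidate satisfies $|a_i-z_i|\le\nu_i$. The integer $z_i$ is within $|z_i|/3$ of the rounding set, so every coordinate satisfies
$$|z_i-\hat z_i|\le|z_i|/3+2\nu_i.\tag{12}$$

Order $\operatorname{supp}\mathbf z$ by decreasing magnitude. Let $\psi(\beta)$ be $\xi(\beta)$ plus the sum of $|z_i|$ over the late pairs $(i,\beta)$. Applying expansion to every prefix and summing by parts gives
$$\sum_\beta\psi(\beta)\le\eta\ell(k+\|\mathbf z\|_1).$$

If $I(i,\beta)>2\tau$, then either $\psi(\beta)>\tau$, or $\beta$ contains another coordinate $i'$ with $|z_{i'}|>\tau$. Let $U\supseteq\operatorname{supp}\mathbf z$ have at most $k$ elements. Lemma 4 gives
$$|\{i\in U:\nu_i>2\tau\}|\le128\Big(\frac{|\{\beta:\psi(\beta)>\tau\}|}{\ell}+2\eta\,|\{i:|z_i|>\tau\}|\Big).$$
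Integrating over $\tau>0$ yields
$$\sum_{i\in U}\nu_i\le256\eta\,(k+3\|\mathbf z\|_1)\le k/100.\tag{13}$$

**Contraction.** Fewer than $k/2$ coordinates have $\nu_i\ge1/2$. Otherwise $k/2$ of them, together with $\operatorname{supp}\mathbf z$, would violate (13). Let $U$ consist of these coordinates and $\operatorname{supp}\mathbf z$. Outside $U$, both $z_i$ and $\hat z_i$ vanish. By (12) and (13),
$$\|\mathbf z-\hat{\mathbf z}\|_1\le k/6+k/50\le k/5.$$
In the next stage, the vector in (11) is $2(\mathbf z-\hat{\mathbf z})+2(\mathbf x^{\theta/2}-\mathbf x^\theta)/\theta$. It is integral and has norm at most $2k/5+3s/2\le k/2$. After the last stage,
$$\|\mathbf x-\hat{\mathbf x}\|_1\le\delta+s\theta/2+k\theta/5\le k\theta=2^{17-K}B\le\epsilon B.$$

**Cost.** For $\tau>0$, we have $\sigma a_i>\tau$ exactly when more than half of the reference rows of $i$ satisfy $\sigma r_a>\tau\theta$. For each sign in turn, a candidate takes this majority vote at the successive midpoints $\tau=1/2,3/2,3,6,\dots$ of the rounding set, stopping at its first failure. All candidates follow the same schedule, so their tests never conflict.

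Each candidate fails at most two votes and passes at most $|\hat z_i|$. Since $\|\hat{\mathbf z}\|_1\le k$, a stage has $O(k)$ votes. A vote reads the $\ell/w$ subtrees of $w$ leaves, one per round, and costs $O(L^2/w)$. The updates cost $O(kL\log L)$. Each stage therefore costs $O(sL^2/\log T)$. □

### A.6 SIZE AND LATENCY

It remains to check the hypotheses of Lemma 3 and to choose $\alpha$.

A state records a name or a coordinate, a position in the schedule, and at most $O(L)$ answers. Hence there are $2^{O(L)}$ states and registers. Both programs have $\Gamma=O(L^3)$ rounds: there are $O(L)$ passes or stages, each with $O(L)$ batches or scheduled votes, each taking $O(L)$ rounds.

A query on a subtree of at most $w$ leaves is determined by a name at its root. A given register thus lies in at most $2^{cw}$ such queries in a round. A rounding routine has $O(LW^4)$ possible tests, and each counter or answer register has a single query. Therefore $Z\le\Gamma\,2^{O(w)}$, and $\log(2Z)=O(w)$.

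The longest query has $\bar w\le C_1w+\log L+C_1$ tests, where $C_1\ge c$ depends only on $\kappa$. Choose $\alpha=1/(10C_1)$. Then $2^{cw}\le T^{1/10}$, which gives the bound on $m$ in part (a). Also $2^{\bar w}=O(LT^{1/10})$. Lemma 3 now gives $D^{O(1)}$ neurons and latency
$$O(L^4T^{1/10}\log T)=O(T^{9/10}\log T),$$
which is at most $T$ for large $D$. This completes the proof of Theorem 3.2. □
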